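\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{Stationary volatility in a Markovian environment:\\
A short proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Behme's stationarity theorem for the Markov-switching
COGARCH model. For a finite irreducible regime chain, it provides a strictly
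stationary volatility whenever the mean logarithmic contraction rate is positive
and the shocks at regime switches satisfy a log-moment condition. The proof rests
on the Markov property, the uniqueness of the stationary distribution of the
regime chain, and Fatou's lemma. It needs no time reversal, regeneration or
ergodic theorem, and no convergence criterion for perpetuities. Under the
corresponding log-moment conditions it also covers the Markov-switching
Barndorff-Nielsen--Shephard model. The original non-degeneracy assumptions are
not needed, and a misplaced left limit in the preprint's formula for the
stationary law is corrected.
\end{abstract}

\section{Introduction}

Two standard models for a squared volatility with jumps are the COGARCH model of
Kl\"uppelberg, Lindner and Maller \cite{KLM} and the BNS model of
Barndorff-Nielsen and Shephard \cite{BNS}. In both, the squared volatility has
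the form
\begin{equation}\label{eq-V}
V_t=e^{-\xi_t}\Big(V_0+\int_{(0,t]}e^{\xi_{s-}}\dd\eta_s\Big),\qquad t\ge0,
\end{equation}
where $(\xi,\eta)$ is a L\'evy process and $\eta$ is non-decreasing. Behme
\cite{Behme} lets a finite Markov chain $J$ select the parameters and adds a
random shock at every change of regime. Her main result \cite[Thm.~3.5]{Behme}
gives sufficient conditions for stationarity of the resulting MSCOGARCH
volatility, and \cite[Thm.~4.7]{Behme} is its counterpart for the MSBNS model.

The proofs in \cite{Behme} build on two papers of Behme and Sideris. By
\cite{BS22}, stationarity reduces, apart from a degenerate case, to the
convergence of an exponential functional of the time-reversed driving process.
Convergence is then obtained from the integral tests of \cite{BS20}. Other routes
are known for related models. Brandt's theorem \cite{Brandt} solves an affine
recursion with two-sided stationary ergodic coefficients by a backward series,
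which converges by Birkhoff's theorem and the Borel--Cantelli lemma. Alsmeyer and
Behme \cite{ABehme} work with this series and with the criteria of Alsmeyer and
Buckmann \cite{ABuck}. Lindskog and Pal Majumder \cite{LM} cut the path at the
returns of $J$ to a fixed state and use the theory of i.i.d.\ perpetuities.

In this article we show that, because $\eta$ is non-decreasing, none of these
tools is required. With $J$ stationary and $V_0=0$, the volatility increases in
law and so has a limit in $[0,\infty]$. In particular the mean increments of
$\log(c+V_n)$ are non-negative. Letting first $n$ and then $c$ tend to infinity
turns this into
\[
0\le-\,p\,\kappa_\xi ,
\]
where $p$ is the mass of the limit at infinity and $\kappa_\xi$ is the mean of
$\xi_1$. Hence $p=0$ if $\kappa_\xi>0$. The only integrability needed consists of
two expectations over the time interval $[0,1]$.

The strategy is borrowed from queueing theory. Monotonicity from the empty state
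goes back to Lindley \cite{Lindley} and Loynes \cite{Loynes}. Deducing finiteness
of the limit from the sign of the mean increments is the proof of Loynes' theorem
presented in \cite[Ch.~2]{BB}, and is akin to Garsia's proof of the maximal
ergodic theorem \cite{Garsia}. That the logarithm of an affine recursion behaves
like a random walk near infinity is also well known; see \cite{Korshunov}. Our
contribution is to combine these ideas for the switching models. The limit
$c\to\infty$ and the uniqueness of the stationary law of $J$ take the place of
the ergodic zero-one law used for queues.

Section~\ref{S-pre} fixes the setting. Section~\ref{S-CO} proves the MSCOGARCH
theorem, and Section~\ref{S-BNS} the MSBNS theorem. We close with a brief
discussion in Section~\ref{S-end}. Statement numbers in \cite{Behme}, and our
comments on its wording, refer to the preprint of July 2024. There the formula
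for the stationary law contains a misplaced left limit. We prove the corrected
formula and show in Remark~\ref{rem-slip} that the correction is necessary.

\section{Preliminaries}\label{S-pre}

\subsection{The Markovian environment}

Let $J$ be an irreducible continuous-time Markov chain on $S=\{1,\dots,N\}$, with
intensities $q_{ik}$, stationary distribution $\pi$ and jump times
$T_1<T_2<\dots$. Let $\Lambda$ be a L\'evy process in $\RR^d$ with L\'evy measure
$\nu_\Lambda$, independent of $J$. The $n$th switch carries a random mark
$(x_n,y_n)\in\RR\times\RR_+$. Given $(J,\Lambda)$ the marks are independent, and
a switch from $i$ to $k$ has a mark with law $F^{ik}$. We refer to $J$, $\Lambda$
and the marks together as the \emph{noise}. An \emph{initial value} $V_0$ is
always a real random variable that is conditionally independent of the noise
given $J_0$. We write $\PP_j$ and $\PP_\pi$ when $J_0=j$ and $J_0\sim\pi$,
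respectively.

Let $\cF_s$ be generated by $V_0$ and the noise up to time $s$. The \emph{noise
shifted by $s$} consists of $J_{s+\cdot}$, $\Lambda_{s+\cdot}-\Lambda_s$ and the
marks after time $s$. By the Markov property of $J$ and the stationary
independent increments of $\Lambda$,
\begin{equation}\label{eq-shift}
\text{given $\cF_s$, the shifted noise has the law of the noise under $\PP_{J_s}$.}
\end{equation}
Almost surely $\Lambda$ does not jump at any $T_n$. For measurable $f,h\ge0$ with
$f(\cdot,0)=0$, conditioning on $J$ gives
\begin{equation}\label{eq-means}
\begin{aligned}
\EE_\pi\sum_{0<s\le1}f(J_s,\Delta\Lambda_s)
 &=\sum_{j}\pi_j\int f(j,z)\,\nu_\Lambda(\mathrm{d}z),\\
\EE_\pi\sum_{T_n\le1}h(x_n,y_n)&=\sum_{i\ne k}\pi_iq_{ik}\int h\dd F^{ik},
\end{aligned}
\end{equation}
because $J$ makes on average $\pi_iq_{ik}$ switches from $i$ to $k$ per unit of
time.

\subsection{Markov modulated generalized Ornstein--Uhlenbeck processes}
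\label{S-MMGOU}

Let $(\xi,\eta)$ be a c\`adl\`ag process that starts at zero and is an adapted
additive functional of the noise. Thus its increments after time $s$ arise from
the shifted noise by the same rule by which $(\xi,\eta)$ arises from the noise,
and $((\xi,\eta),J)$ is a Markov additive process. We assume throughout that
$\eta$ is non-decreasing, so that \eqref{eq-V} is a pathwise Stieltjes integral.
With $K_t:=\int_{(0,t]}e^{-\Delta\xi_s}\dd\eta_s$ we have $V_t=A_tV_0+B_t$, where
\begin{equation}\label{eq-AB}
A_t:=e^{-\xi_t}>0,\qquad
B_t:=e^{-\xi_t}\int_{(0,t]}e^{\xi_{s-}}\dd\eta_s
    =e^{-\xi_t}\int_{(0,t]}e^{\xi_s}\dd K_s\ge0 .
\end{equation}
Let $A^{(s)},B^{(s)}$ be the same processes built from the noise shifted by $s$.
Splitting the integral at $s$ yields
\begin{equation}\label{eq-flow}
V_{s+t}=A^{(s)}_tV_s+B^{(s)}_t .
\end{equation}
By \eqref{eq-shift} and \eqref{eq-flow}, $(J,V)$ is a time-homogeneous Markov
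process.

\subsection{Notations}

We write $\eqd$ for equality in law, $x^-=\max(-x,0)$ and
$\log^+x=\log\max(x,1)$. We use the conventions $0\cdot\infty=0$ and
$\sup\emptyset=0$.

\section{The COGARCH model with regime switches}\label{S-CO}

\subsection*{Definition of the MSCOGARCH process}

\begin{definition}[{\cite[Def.~3.2]{Behme}}]
Let $\Lambda=L$ be a real L\'evy process with L\'evy measure $\nu_L\neq0$, and
let $\beta(j)>0$, $\lambda(j)\ge0$ and $0<\delta(j)<1$ for $j\in S$. Put
\begin{align*}
\xi_t&=-\int_0^t\log\delta(J_s)\dd s
 -\sum_{0<s\le t}\log\Big(1+\frac{\lambda(J_s)}{\delta(J_s)}(\Delta L_s)^2\Big)
 +\sum_{T_n\le t}x_n,\\
\eta_t&=\int_0^t\beta(J_s)\dd s+\sum_{T_n\le t}y_n .
\end{align*}
For $V_0\ge0$, the \emph{MSCOGARCH model} has the squared volatility \eqref{eq-V}
and the price process $G_t=\int_{(0,t]}\sqrt{V_{s-}}\dd L_s$.
\end{definition}

\subsection*{Stationarity of the MSCOGARCH volatility}

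We begin with the central argument. It holds in the general setting of
Section~\ref{S-MMGOU} and will serve for both models.

\begin{proposition}\label{prop-key}
Put $M:=\sup_{0\le s\le1}(\xi_s-\xi_1)$ and assume that
\begin{equation}\label{eq-hyp}
\EE_\pi M<\infty,\qquad \EE_\pi\log(1+K_1)<\infty,\qquad
\EE_\pi\xi_1\in(0,\infty].
\end{equation}
Then, under $\PP_\pi$, the law of $(J_t,B_t)$ converges weakly as $t\to\infty$ to
a probability measure $\Pi$ on $S\times\RR_+$. If $(J_0,V_0)\sim\Pi$, then the
joint law of $V_s$ and the noise shifted by $s$ does not depend on $s$. In
particular, $(J,V)$ is then strictly stationary.
\end{proposition}

\begin{proof}
We work under $\PP=\PP_\pi$.

\emph{Step 1: a limit in $[0,\infty]$.} By \eqref{eq-flow} with $V_0=0$ we have
$B_{s+t}\ge B^{(s)}_t$, and by \eqref{eq-shift} we have
$(J_{s+t},B^{(s)}_t)\eqd(J_t,B_t)$. Hence $\PP(B_t\le x\mid J_t=j)$ is
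non-increasing in $t$. Take $\Theta$ uniform on $(0,1)$ and independent of the
noise, and set
\[
X_t:=\inf\{x\ge0:\PP(B_t\le x\mid J_t=j)\ge\Theta\}\qquad\text{on }\{J_0=j\}.
\]
Then $(J_0,X_t)\eqd(J_t,B_t)$, and $X_t$ increases from $X_0=0$ to a limit
$X\in[0,\infty]$. As functions of $(J_0,\Theta)$, both $X_t$ and $X$ are
conditionally independent of the noise given $J_0$. The Markov property of
$(J,V)$ gives the first of the identities
\begin{equation}\label{eq-inv}
(J_s,A_sX_t+B_s)\eqd(J_0,X_{t+s}),\qquad (J_s,A_sX+B_s)\eqd(J_0,X),
\end{equation}
and the second follows by letting $t\to\infty$.

\emph{Step 2: the mass at infinity.} Let $p:=\PP(X=\infty)$ and
$m_j:=\PP(J_0=j,X=\infty)$. Since $A_sX+B_s=\infty$ if and only if $X=\infty$,
\eqref{eq-inv} gives $\sum_jm_j\PP_j(J_s=k)=m_k$ for all $s$ and $k$. As $\pi$ is
the only stationary distribution of $J$, it follows that $m=p\pi$. Therefore
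\begin{equation}\label{eq-atinf}
\EE\big[\mathbf 1_{\{X=\infty\}}\log A_1\big]
=-\sum_jm_j\,\EE_j\xi_1=-p\,\EE_\pi\xi_1 .
\end{equation}

\emph{Step 3: this mass is zero.} For $c\ge1$ and $0\le v<\infty$ put
\[
D_c(v):=\log\frac{c+A_1v+B_1}{c+v},\qquad D_c(\infty):=\log A_1 .
\]
The function $D_c$ is continuous on $[0,\infty]$ and bounded above by
$H:=\log(1+A_1+B_1)$. By \eqref{eq-AB} we have $A_1\le e^M$ and $B_1\le e^MK_1$,
so $0\le H\le M+\log(2+K_1)$ and $H$ is integrable. By \eqref{eq-inv},
\[
\log(c+X_{n+1})\eqd\log(c+X_n)+D_c(X_n).
\]
Induction on $n$ shows that $0\le\EE\log(c+X_n)\le\log c+n\,\EE H<\infty$. Since
$X_{n+1}\ge X_n$, we obtain
\[
\EE D_c(X_n)=\EE\log(c+X_{n+1})-\EE\log(c+X_n)\ge0 .
\]
Fatou's lemma for $H-D_c(X_n)\ge0$ yields $\EE D_c(X)\ge0$. Now let $c\to\infty$
through the integers. Then $D_c(X)\to\mathbf 1_{\{X=\infty\}}\log A_1$, so Fatou's
lemma again and \eqref{eq-atinf} give $-p\,\EE_\pi\xi_1\ge0$. Hence $p=0$.

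Thus the law $\Pi$ of $(J_0,X)$ lives on $S\times\RR_+$, and it is the weak limit
of the laws of $(J_t,B_t)$. If $(J_0,V_0)\sim\Pi$, then $(J_s,V_s)\sim\Pi$ for all
$s$ by \eqref{eq-inv}. The remaining claims follow from \eqref{eq-shift} and
\eqref{eq-flow}.
\end{proof}

The integrability condition of \cite{Behme} concerns an excursion of $J$. With
$\tau_1(j):=\inf\{t>0:J_t=j,\ J_{t-}\ne j\}$ it reads
\begin{equation}\label{eq-cycle}
\EE_j\log^+Y_j<\infty,\qquad\text{where }
Y_j:=\sup_{T_n\le\tau_1(j)}e^{-(x_1+\dots+x_n)}y_n .
\end{equation}
We only use the following consequence for single switches.

\begin{lemma}\label{lem-edge}
If \eqref{eq-cycle} holds for some $j\in S$, then
\begin{equation}\label{eq-edge}
\int\log(1+e^{-x}y)\dd F^{ik}(x,y)<\infty
\qquad\text{for all $i\ne k$ with $q_{ik}>0$.}
\end{equation}
\end{lemma}

\begin{proof}
Take a shortest path $j=i_0,\dots,i_{n-1}=i$ along positive intensities and put
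$i_n=k$. Let $E$ be the event that the first $n$ switches follow this path and
that $x_1+\dots+x_{n-1}\le r$, where $r\ge0$ is so large that $\PP_j(E)>0$. On $E$
we have $T_n\le\tau_1(j)$, and hence $e^{-x_n}y_n\le e^rY_j$. Given $E$, the mark
$(x_n,y_n)$ has law $F^{ik}$. So
\[
\PP_j(E)\int\log^+(e^{-x}y)\dd F^{ik}(x,y)\le r+\EE_j\log^+Y_j<\infty.\qedhere
\]
\end{proof}

\begin{theorem}[{cf.\ \cite[Thm.~3.5]{Behme}}]\label{thm-CO}
In the MSCOGARCH model, assume that
\[
\kappa_\xi:=\sum_{j\in S}\pi_j\bigg(-\log\delta(j)
 -\int_\RR\log\Big(1+\frac{\lambda(j)}{\delta(j)}z^2\Big)\nu_L(\mathrm{d}z)
 +\sum_{k\ne j}q_{jk}\int x\dd F^{jk}(x,y)\bigg)
\]
is well defined and belongs to $(0,\infty]$. Assume also that \eqref{eq-cycle}
holds for some $j$, or just that \eqref{eq-edge} holds. Then the limit in
distribution
\begin{equation}\label{eq-limit}
(J_\infty,V_\infty):=\operatorname*{d-lim}_{t\to\infty}
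\Big(J_t,\ e^{-\xi_t}\int_{(0,t]}e^{\xi_s}\dd K_s\Big)
\end{equation}
exists in $S\times\RR_+$ under $\PP_\pi$. If
$(J_0,V_0)\eqd(J_\infty,V_\infty)$, then $(J,V)$ is strictly stationary and $G$
has stationary increments.
\end{theorem}

\begin{proof}
We verify \eqref{eq-hyp}. The drift of $\xi$ is positive, so
\[
M\le\sum_{0<s\le1}\log\Big(1+\frac{\lambda(J_s)}{\delta(J_s)}(\Delta L_s)^2\Big)
+\sum_{T_n\le1}x_n^- .
\]
By \eqref{eq-means}, the mean of the right-hand side is the sum of the negative
contributions to $\kappa_\xi$. This sum is finite, because $\kappa_\xi$ is well
defined and positive. The same formulas give $\EE_\pi\xi_1=\kappa_\xi>0$. Next,
$K_1=\int_0^1\beta(J_s)\dd s+\sum_{T_n\le1}e^{-x_n}y_n$. Since
$z\mapsto\log(1+z)$ is subadditive on $\RR_+$,
\[
\log(1+K_1)\le\log\big(1+\max_j\beta(j)\big)
+\sum_{T_n\le1}\log(1+e^{-x_n}y_n).
\]
This has finite mean by \eqref{eq-means} and \eqref{eq-edge}, which holds by
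assumption or by Lemma~\ref{lem-edge}. Proposition~\ref{prop-key} now gives the
limit \eqref{eq-limit} and the stationarity of $(J,V)$.

Finally, $G_{s+t}-G_s$ is the limit in probability of left-endpoint Riemann sums
over equidistant partitions of $[s,s+t]$; see \cite[Thm.~II.21]{Protter}. By
\eqref{eq-flow} these sums are fixed functions of $V_s$ and the noise shifted by
$s$. By Proposition~\ref{prop-key}, the law of $(G_{s+t}-G_s)_{t\ge0}$ therefore
does not depend on $s$.
\end{proof}

\begin{remark}
The assumption of \cite[Thm.~3.5]{Behme} that $\lambda(j)>0$ for some $j$ has not
been used. The choice $V_0\eqd V_\infty$ made there is understood jointly with
the regime, and conditional independence refers to the whole noise. If the
exponent $\xi_{2,T_n}=x_1+\dots+x_n$ in \eqref{eq-cycle} is read as the single
jump $x_n$, Lemma~\ref{lem-edge} holds with the same proof, without the
restriction on $x_1+\dots+x_{n-1}$ and with $r=0$.
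\end{remark}

\begin{remark}\label{rem-slip}
In \cite[Thms.~3.5 and 4.7]{Behme} the integral in \eqref{eq-limit} is printed as
$\int e^{\xi_{s-}}\dd K_s$. By \eqref{eq-AB} this agrees with ours if $\xi$ and
$\eta$ have no common jumps. In general it has to be $\int e^{\xi_s}\dd K_s$, or
equivalently $\int e^{\xi_{s-}}\dd\eta_s$, which is also what the time-reversed
functional in the proof given there corresponds to.

To see that the difference matters, let $N=2$, $q_{12}=q_{21}=1$,
$\beta\equiv1$, $\delta\equiv e^{-1}$ and $\lambda\equiv\delta/2$. Let $L$ be a
Poisson process of rate one, and let every mark equal $(\log2,4)$. Then
$\kappa_\xi=1+\log(4/3)>0$ and $Y_j$ is bounded. Under each $\PP_j$ the pair
$(\xi,K)$ is a L\'evy process with $\EE_jA_t=e^{-t}$ and $\EE_jK_1=3$, whence
$\EE_jB_t=3(1-e^{-t})$. The printed functional is the process $B$ of the model
with marks $(\log2,2)$. It has mean $2(1-e^{-t})$, so its limit has mean $2$ by
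Step~1 and monotone convergence. Starting from that limit gives
$\EE V_t=3-e^{-t}$, which is not constant.
\end{remark}

\subsection*{Other initial distributions}

The next result is not needed for Theorem~\ref{thm-CO}. It shows that the limit
\eqref{eq-limit} may be taken under any distribution of $J_0$.

\begin{corollary}\label{cor-conv}
In the setting of Section~\ref{S-MMGOU}, assume \eqref{eq-hyp}. Then the law of
$(J_t,V_t)$ converges weakly to $\Pi$ for every distribution of $(J_0,V_0)$. In
particular, $\Pi$ is the only stationary distribution of $(J,V)$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop-key} with $\eta_t$ replaced by $t$, and mark the
resulting objects with a hat. Then $\hat X\ge\hat X_1>0$ and
$A_t\hat X+\hat B_t\eqd\hat X$, so
\[
\EE_\pi\big[e^{-\hat B_t}\big(1-e^{-A_t\hat X}\big)\big]
=\EE_\pi e^{-\hat B_t}-\EE_\pi e^{-\hat X}\longrightarrow0 .
\]
Since $(\hat B_t)_{t\ge0}$ is tight, $A_t\to0$ in $\PP_\pi$-probability, and hence
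in $\PP_j$-probability for every $j$.

Now fix $s$ and an arbitrary initial distribution. By \eqref{eq-flow},
$V_{s+t}-B^{(s)}_t=A_{s+t}V_s/A_s\to0$ in probability as $t\to\infty$. By
\eqref{eq-shift}, the pair $(J_{s+t},B^{(s)}_t)$ has the law
$\sum_j\PP(J_s=j)\,\PP_j((J_t,B_t)\in\cdot)$. For bounded Lipschitz $f$ it follows
that
\[
\limsup_{t\to\infty}\Big|\EE f(J_t,V_t)-\int f\dd\Pi\Big|
\le\|f\|_\infty\sum_j\big|\PP(J_s=j)-\pi_j\big| .
\]
The right-hand side tends to zero as $s\to\infty$.
\end{proof}

\section{The Barndorff-Nielsen--Shephard model with regime switches}\label{S-BNS}

\subsection*{Definition of the MSBNS process}

\begin{definition}[{\cite[Def.~4.1]{Behme}}]
Let $\lambda(j)>0$ and $\mu(j),\beta(j),\rho(j)\in\RR$ for $j\in S$, and let the
marks lie in $\RR_+^2$. Let $\Lambda_t=(W_t,(L^{(j)}_{\lambda(j)t})_{j\in S})$,
where the standard Brownian motion $W$ and the subordinators $L^{(j)}$ are
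independent. Put
\[
\xi_t=\int_0^t\lambda(J_s)\dd s+\sum_{T_n\le t}x_n,\qquad
\eta_t=\sum_{j\in S}\int_{(0,t]}\mathbf 1_{\{J_{s-}=j\}}\dd L^{(j)}_{\lambda(j)s}
+\sum_{T_n\le t}y_n .
\]
For $V_0\ge0$, the \emph{MSBNS model} has the squared volatility \eqref{eq-V} and
the price process
\[
G_t=\int_0^t\big(\mu(J_s)+\beta(J_s)V_s-\rho(J_s)a(J_s)\big)\dd s
+\int_0^t\sqrt{V_{s-}}\dd W_s+\int_{(0,t]}\rho(J_{s-})\dd\eta_s .
\]
Here $a(j):=\lambda(j)\EE L^{(j)}_1+\sum_{k\ne j}q_{jk}\int y\dd F^{jk}(x,y)$ is
the rate that compensates $\eta$. The price is defined provided that
$a(j)<\infty$ whenever $\rho(j)\ne0$.
\end{definition}

\subsection*{Stationarity of the MSBNS volatility}

\begin{theorem}[{cf.\ \cite[Thm.~4.7]{Behme}}]\label{thm-BNS}
In the MSBNS model, assume that
$\int_{(1,\infty)}\log z\,\nu_{L^{(j)}}(\mathrm{d}z)<\infty$ for all $j$. Assume
also that \eqref{eq-cycle} holds for some $j$, or just that \eqref{eq-edge}
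holds. Then the limit \eqref{eq-limit} exists in $S\times\RR_+$ under $\PP_\pi$,
and $(J,V)$ is strictly stationary if $(J_0,V_0)\eqd(J_\infty,V_\infty)$. In this
case the price process, provided it is defined, has stationary increments, and
the law of $(G_{s+t}-G_s)_{t\ge0}$ given $J_s=j$ is that of $G$ given $J_0=j$.
\end{theorem}

\begin{proof}
Since $\xi$ is non-decreasing, $M=0$, and $\xi_1\ge\min_j\lambda(j)>0$. Moreover,
$K_1\le\sum_jL^{(j)}_{\lambda(j)}+\sum_{T_n\le1}e^{-x_n}y_n$. Each $L^{(j)}$ is the
sum of its jumps and a drift $b_j\ge0$. Subadditivity of $\log(1+z)$ and
\eqref{eq-means} give
\begin{align*}
\EE_\pi\log(1+K_1)
&\le\sum_j\lambda(j)\Big(b_j+\int\log(1+z)\,\nu_{L^{(j)}}(\mathrm{d}z)\Big)\\
&\quad+\sum_{i\ne k}\pi_iq_{ik}\int\log(1+e^{-x}y)\dd F^{ik}(x,y).
\end{align*}
The first sum is finite by assumption and because the L\'evy measure of a
subordinator integrates $\min(z,1)$. The second is finite by \eqref{eq-edge},
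which holds by assumption or by Lemma~\ref{lem-edge}. Hence
Proposition~\ref{prop-key} applies. As in the proof of Theorem~\ref{thm-CO}, the
joint law of $J_s$ and $(G_{s+t}-G_s)_{t\ge0}$ does not depend on $s$. Conditioning
on $J_s$ gives the last claim.
\end{proof}

\begin{remark}
Piecewise constant solutions $V_t=c_{J_t}$, which are excluded in
\cite[Thm.~4.7]{Behme}, need no separate treatment. Corollary~\ref{cor-conv}
applies here as well.
\end{remark}

\section{Discussion and outlook}\label{S-end}

Both stationarity theorems have been reduced to the three steps of
Proposition~\ref{prop-key} and to the elementary mean formulas \eqref{eq-means}.
A proof through Brandt's theorem would need the same moment bounds. In addition
it would need a two-sided extension of the noise, the ergodicity of its unit
blocks, and Birkhoff's theorem followed by a Borel--Cantelli estimate. Here time
only runs forward, no law of large numbers for $\xi$ is used, and all sampling
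intervals are handled at once by \eqref{eq-inv}.

The method relies on $\eta$ being non-decreasing, as it is in both volatility
models. It gives neither a rate of convergence nor necessary conditions. For
driving processes of both signs, and for stationary solutions that exist although
the log-moments in \eqref{eq-hyp} are infinite, one should still turn to the finer
criteria of \cite{ABuck,BS20,BS22}.

\end{document}
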